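# Coverage Without a Horizon: Minimax Mixture Schedules for Dataset Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

A schedule of expert–learner mixtures is a quadrature rule for the path-average occupancy. The known bounds on its error deteriorate with the effective horizon or mixing time. We determine what a schedule can guarantee when neither is bounded. Suppose that learner and expert disagree on at most $m\ge2$ states of an arbitrary finite Markov decision process (MDP). Up to absolute constants, the least worst-case error of $n$ collection rounds is $\min\{1,m/n^2\}$ for $n\le m$ and $m^{-1}e^{-\pi\sqrt{2n/m}}$ for $n\ge m$. One explicit schedule with positive weights attains both rates. We also find the horizon-free errors of the classical rules. Endpoint Riemann, midpoint, trapezoid and Simpson all have error of order $\min\{1,\sqrt m/n\}$. Gauss–Legendre has error of order $\min\{1,m/n^2\}$, so it is optimal exactly while $n=O(m)$. For any fixed schedule, the worst case is reached, up to a constant, at a horizon polynomial in $m$ and the inverse error.

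## 1 Introduction

DAgger gathers labels while executing per-step mixtures of a learner and an expert (Ross et al., 2011). Anonymous (2027) observed that, when the learner is frozen, the mixture coefficients and aggregation weights form a quadrature rule for the occupancy averaged over all mixtures. That work derives a hierarchy of rates, from first order for endpoint Riemann to geometric for Gauss–Legendre. Its bounds for these rules become vacuous as the discount tends to one. For stationary occupancies they involve a condition number of the whole path, which is rarely known before data are collected.

We ask whether the number of rounds must grow with the horizon at all. Can one schedule be accurate for every discount and every mixing time, and if so, which schedule is best?

Such schedules exist, and their cost is governed by the number $m$ of states where the two policies disagree. In the log-odds of the mixture coefficient, the occupancy path has total curvature $O(m)$. A long horizon can move this curvature or concentrate it, but cannot raise it above that bound. Consequently $O(\sqrt m)$ rounds give any fixed accuracy, even in an MDP with many more than $m$ states. At accuracies finer than $1/m$, the obstruction is a single complex pole of the path, and the best nodes cluster geometrically at both endpoints.

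**Contributions.** We reduce the worst case over MDPs exactly to a problem about exponential families on $\{0,\dots,m\}$ (Theorem 1). We prove matching upper and lower bounds for each rule in the classical hierarchy (Theorem 3). Our main result gives the minimax error within absolute constants, for all $m\ge2$ and $n\ge1$, together with a schedule that attains it (Theorem 4).

## 2 Related Work

**Mixture schedules.** The model, the coverage error and the list of classical rules come from Anonymous (2027). Corollary 6 there guarantees error $\epsilon$ with $O((1+\kappa\varepsilon_\pi)\log((1+\kappa\varepsilon_\pi)/\epsilon))$ Gauss–Legendre nodes. Here $\kappa$ is the horizon or condition number, and $\varepsilon_\pi$ is the largest total variation distance between the policies at a state. Our bounds involve neither $\kappa$ nor the size of the state space.

**Structure of perturbed chains.** Müller & Montúfar (2022, Proposition 6) show that interpolating policies that differ on $m$ states gives a rational occupancy curve of degree at most $m$. Owen & Horowitz (2023) use the Markov chain tree theorem to bound the logarithmic sensitivity of a stationary law by the number of perturbed states, with Hill functions as extremal examples. Leighton & Rivest (1986) use the same theorem to limit how well a finite automaton can estimate a coin's bias. Morina et al. (2022) realise laws of the form (1) below by birth–death chains. The representation in Theorem 1 adapts these ideas. Our subject is the quadrature error of the resulting class.

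**Quadrature with endpoint singularities.** Root-exponential rates for analytic integrands are classical (Andersson & Bojanov, 1984; Sugihara, 1997), and Goda et al. (2024) give recent lower bounds. Trefethen et al. (2021) explain the advantage of tapered exponential node clustering, which our schedule exhibits when $n\gg m$. One of our lower bounds uses the Blaschke product and Jensen argument found in Sugihara (1997). For fixed $m$, this literature suggests the exponent in Theorem 4. It does not give the theorem, because our integrands can have a pole on the boundary of their common strip of analyticity, and the strip width alone gives no useful bound when $n\ll m$.

## 3 Coverage Uniformly in the Horizon

Let $P_0$ and $P_1$ be the transition matrices of the learner and the expert in a finite MDP. Per-step mixing gives $P_\alpha=(1-\alpha)P_0+\alpha P_1$, with discounted occupancy $\rho^\gamma_\alpha=(1-\gamma)(I-\gamma P_\alpha^\top)^{-1}\mu_0$. Condition (SU) says that each $P_\alpha$ has a unique stationary law $\rho_\alpha^\infty$.

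An $n$-node *schedule* is a probability measure $\nu=\sum_{i=1}^n w_i\delta_{\alpha_i}$ on $[0,1]$. Write $\nu f=\int f\,d\nu$, and let $\lambda$ be the uniform measure. The coverage error on a path $\rho$ is $\mathcal E(\nu)=d_{\rm TV}(\nu\rho,\lambda\rho)$.

Fix $m\ge2$. Let $\mathcal E_m^\gamma(\nu)$ be the supremum of $\mathcal E(\nu)$ over all $\gamma$-discounted paths for which $P_0$ and $P_1$ differ in at most $m$ rows. Define

$$\mathcal E_m(\nu):=\sup_{\gamma<1}\mathcal E^\gamma_m(\nu),\qquad \mathcal E^\star(m,n):=\inf_{\nu\text{ with at most }n\text{ nodes}}\mathcal E_m(\nu).$$

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide only absolute constants.

Put $b_k(\alpha)=\alpha^k(1-\alpha)^{m-k}$. For $c\in[0,\infty)^{m+1}$ with $c_0c_m>0$, let

$$p_k(\alpha):=\frac{c_kb_k(\alpha)}{\sum_{j=0}^m c_jb_j(\alpha)},\qquad k=0,\dots,m.\tag{1}$$

This is an exponential family whose natural parameter is the log-odds $t=\log\frac{\alpha}{1-\alpha}$. Let $\mathcal F_m$ consist of all functions $\sum_kg_kp_k$, over all such $c$ and all $g\in[0,1]^{m+1}$.

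**Theorem 1 (Reduction and saturation).** *For every schedule $\nu$,*

$$\mathcal E_m(\nu)=\sup_{f\in\mathcal F_m}|\nu f-\lambda f|.\tag{2}$$

*This is also the worst-case error over stationary paths satisfying (SU) with at most $m$ differing rows. For every $\gamma<1$,*

$$\mathcal E_m^\gamma(\nu)\le\mathcal E_m(\nu)\lesssim\mathcal E_m^\gamma(\nu)+m(1-\gamma)^{1/3}.\tag{3}$$

By (3), a horizon-free error of size $\epsilon$ is already witnessed, up to a constant, at effective horizon $O((m/\epsilon)^3)$. The witnesses have at most $2m+1$ states, two actions and deterministic policies.

**Proposition 2 (Curvature budget).** *Every $f\in\mathcal F_m$ satisfies*

$$\int_{\mathbb R}|\partial_tf|\,dt\le2m,\qquad\int_{\mathbb R}|\partial_t^2f|\,dt\le3m,\qquad\int_0^1\alpha(1-\alpha)|\partial_\alpha^2f|\,d\alpha\le5m.$$

No pointwise bound on $\partial_\alpha f$ holds over $\mathcal F_m$, since a path can turn arbitrarily close to an endpoint. These integrated bounds replace the derivative bounds used at a fixed horizon.

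## 4 Classical Schedules Without a Horizon

**Theorem 3 (Horizon-free hierarchy).** *Let $\beta:=\min\{1,\sqrt m/n\}$. For every $n$ at which the rule is defined:*

*(i) For $n$ independent uniform nodes with equal weights, the supremum over paths of $\mathbb E\,\mathcal E(\nu)$ is $\asymp\beta^{1/2}$.*

*(ii) For the endpoint Riemann, midpoint, trapezoid and Simpson rules, $\mathcal E_m(\nu)\asymp\beta$.*

*(iii) For Gauss–Legendre, $\mathcal E_m(\nu)\asymp\beta^2$.*

**Table 1: Rates on one path and uniformly in the horizon**, for $n\ge\sqrt m$ and small $\epsilon$. The second column is from Anonymous (2027, Theorem 5).

| Schedule | Rate on a fixed path | Horizon-free error | Rounds for error $\epsilon$ |
|---|---|---|---|
| Random-uniform | $n^{-1/2}$ | $m^{1/4}/\sqrt n$ | $\sqrt m/\epsilon^2$ |
| Endpoint Riemann | $n^{-1}$ | $\sqrt m/n$ | $\sqrt m/\epsilon$ |
| Midpoint, trapezoid | $n^{-2}$ | $\sqrt m/n$ | $\sqrt m/\epsilon$ |
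| Simpson | $n^{-4}$ | $\sqrt m/n$ | $\sqrt m/\epsilon$ |
| Gauss–Legendre | geometric | $m/n^2$ | $\sqrt{m/\epsilon}$ |

Uniformly in the horizon, Simpson's rule is no better in order than endpoint Riemann. For each deterministic rule in Table 1, the error is comparable to the position of roughly its $\sqrt m$-th node. Gauss–Legendre keeps an advantage because its nodes approach the endpoints quadratically.

## 5 What the Best Schedule Achieves

### 5.1 An explicit design

Let $\sigma(t)=1/(1+e^{-t})$, and define

$$a:=\cosh\Big(\frac\pi2\sqrt{\frac{2n}m-1}\Big),\qquad\varphi(t):=\frac m{\pi^2}\log\Big(1+\frac a{\cosh(t/2)}\Big).\tag{4}$$

For $2n<m$, read $\cosh(ix)=\cos x$. Then $a>0$ and $\int_{\mathbb R}\varphi=n$ (Appendix A.6). The schedule $\nu^\star_{m,n}$ uses $\varphi$ as its node density in log-odds:

$$\int_{-\infty}^{t_i}\varphi=i-\tfrac12,\qquad\alpha_i=\sigma(t_i),\qquad w_i\propto\frac{\alpha_i(1-\alpha_i)}{\varphi(t_i)},\qquad i=1,\dots,n.\tag{5}$$

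For fixed $n$ and $m\to\infty$, these become the Chebyshev nodes. For $n\gg m$, the density is close to the tent $\frac m{2\pi^2}(\pi\sqrt{2n/m}-|t|)_+$. The nodes then form locally geometric progressions towards both the learner and the expert.

### 5.2 The minimax error

**Theorem 4 (Minimax coverage error).** *For all $m\ge2$ and $n\ge1$,*

$$\mathcal E^\star(m,n)\asymp\mathcal E_m(\nu^\star_{m,n})\asymp\begin{cases}\min\{1,\;m/n^2\},&n\le m,\\[2pt] m^{-1}\exp\big(-\pi\sqrt{2n/m}\big),&n\ge m.\end{cases}$$

The two regimes have different hard instances. When $\sqrt m\ll n\ll m$, the MDP hides about $m/n$ excursions between the nodes. Each has width about $1/n$ and uses about $n$ disagreement states. When $n\gg m$, it spends all $m$ states on one sharp transition.

**Corollary 5 (Number of rounds).** *Let $n^\star$ be the least $n$ with $\mathcal E^\star(m,n)\le\epsilon$. For $\epsilon$ below an absolute constant,*

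$$n^\star\asymp\sqrt{m/\epsilon}\quad\text{if }\epsilon\ge\frac1m,\qquad n^\star=\frac m{2\pi^2}\Big(\log\frac1{m\epsilon}+O(1)\Big)^2\quad\text{if }\epsilon\le\frac1m.$$

For fixed $m$, the optimal number of rounds thus grows as $\log^2(1/\epsilon)$, against $\epsilon^{-1/2}$ for Gauss–Legendre.

### 5.3 Latent states and known dynamics

The upper bounds can apply even when the policies disagree everywhere. Suppose that $P(\cdot\mid s,u)=\sum_{j=1}^k\phi(j\mid s,u)\mu^{(j)}$ for probability distributions $\phi(\cdot\mid s,u)$ and $\mu^{(j)}$. Add an initial latent state that emits $\mu_0$. The latent chain is affine in $\alpha$, and a fixed stochastic matrix maps its occupancy to $\rho_\alpha^\gamma$. All upper bounds on the error therefore hold with $m=k+1$.

The lower bounds depend on the schedule being chosen before the MDP.

**Proposition 6 (Known dynamics).** *For each discounted path with at most $m$ differing rows, some schedule with $\lfloor m/2\rfloor+1$ nodes has zero error.*

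This is an instance of rational Gauss quadrature (Gautschi, 1993). For $n\ge m$, the error in Theorem 4 is therefore entirely the cost of not knowing the path.

## 6 Conclusion and Limitations

The number of mixtures needed to reproduce the path average is bounded in terms of the accuracy and the number of disagreement states. Theorem 4 gives the optimal trade-off, and (5) attains it without knowledge of the discount or the mixing time.

The results concern population occupancies on a frozen path, and imply nothing by themselves about the return of a retrained policy. They cover discounted and stationary occupancies, but not truncated ones. When $m$ is large and the horizon is short, horizon-dependent bounds can be better. We have not optimised the absolute constants or the exponent in (3), and we report no experiments.

## A Proofs and Technical Details

We first prove the reduction and the regularity estimates. We then give lower bounds for arbitrary schedules, and finally treat the classical rules and the schedule (5).

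### A.1 Conventions and test functions

We identify a function of $\alpha$ with the corresponding function of $t\in[-\infty,\infty]$. Thus $\lambda f=\int f\sigma'\,dt$, and primes on such functions denote derivatives in log-odds. With $Z(z):=\sum_kc_ke^{kz}$, the family (1) extends meromorphically as $p_k(z)=c_ke^{kz}/Z(z)$. Multiplying numerators and denominators by $1+e^z$ shows that $\mathcal F_m\subseteq\mathcal F_{m+1}$.

**Lemma 1 (Smoothed indicators).** *Let $\theta_1<\dots<\theta_J$ cut $\mathbb R$ into cells, and let $r$ be a positive integer with $Jr\le m$. Let $U$ have distribution function $\sigma$, and put $f_A(t):=\Pr(t+U/r\in A)$. The vector of the $f_A$, indexed by the cells, is the image of a family (1) under a stochastic matrix. In particular, $f_A\in\mathcal F_m$ for every union $A$ of cells.*

*Proof.* Put $X=e^{rt}$, $y_j=e^{-r\theta_j}$ and $Z=\prod_j(1+y_jX)$. For $A=(\theta_j,\theta_{j+1})$,

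$$Zf_A=Z\cdot\Big(\frac{y_jX}{1+y_jX}-\frac{y_{j+1}X}{1+y_{j+1}X}\Big)=(y_j-y_{j+1})X\prod_{i\ne j,j+1}(1+y_iX).$$

This polynomial has nonnegative coefficients, as do those of the two unbounded cells. Together they sum to $Z$, which has degree $Jr$ in $e^t$. ∎

In particular, $\sigma(m(t-\theta))\in\mathcal F_m$ and $h_\tau(t):=\sigma(2(\tau-t))\in\mathcal F_2$. For $\tau\le0$,

$$\tfrac14e^\tau\le\tfrac12\sigma(\tau)\le\lambda h_\tau\le\int e^th_\tau(t)\,dt\le2e^\tau.\tag{6}$$

### A.2 Reduction and saturation

**Lemma 2 (Representation).** *Every discounted path with at most $m$ differing rows has the form $\rho^\gamma_\alpha=\sum_kp_k(\alpha)\mu^{(k)}$, for a family (1) and fixed distributions $\mu^{(k)}$.*

*Proof.* By raising the degree as above, it suffices to treat exactly $m$ differing rows. Give each of them its own mixing coefficient. The determinant $D$ of $I-\gamma P^\top$ is affine in each coefficient, and by Cramer's rule so is $D\rho$. For a subset $T$ of these rows, let $D_T$ and $\rho_T$ be the values when the expert is followed exactly on $T$. Multi-affine interpolation gives

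$$\rho_\alpha^\gamma=\frac{\sum_Tb_{|T|}(\alpha)D_T\rho_T}{\sum_Tb_{|T|}(\alpha)D_T}.$$

Each $D_T$ is positive, since it equals one at $\gamma=0$ and does not vanish for $\gamma<1$. Group the terms by $|T|$. ∎

For the converse, fix $c$ and $\epsilon\in(0,\frac12]$, and set

$$\delta:=\epsilon/m,\qquad\hat c_k:=\min_{|t|\le\log(1/\epsilon)}Z(t)e^{-kt}.$$

The sequence $\hat c$ is positive and log-concave. It satisfies $c_k\le\hat c_k\le Z(0)$, and its consecutive ratios lie in $[\epsilon,1/\epsilon]$.

**Lemma 3 (Realisation).** *There is an MDP with states $0,\dots,m$ and $m$ further states, having $m$ differing rows and satisfying (SU), such that for all $\alpha$ and $\gamma$,*

$$d_{\rm TV}(\rho^\infty_\alpha,p(\alpha))\le2\delta\,\frac{\sum_k\hat c_kb_k}{\sum_kc_kb_k},\qquad d_{\rm TV}(\rho_\alpha^\gamma,\rho_\alpha^\infty)\lesssim\frac{(1-\gamma)m^3}{\epsilon^2}.\tag{7}$$

*Proof.* For $1\le k\le m$, insert a gate $G_k$ between $k-1$ and $k$. From $G_k$, the expert moves to $k$ and the learner to $k-1$. Put

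$$\tilde c_k=c_k+\delta\hat c_k,\qquad d_k=\tfrac\delta2\min\{\hat c_{k-1},\hat c_k\}.$$

From state $k$, both policies move to each adjacent gate $G_j$ with probability $d_j/\tilde c_k\le\frac12$, and otherwise stay. For each $\alpha$, one of the states $0$ and $m$ is reachable from everywhere, so (SU) holds.

The measure with mass $\tilde c_kb_k$ at $k$ and $d_k(b_{k-1}+b_k)$ at $G_k$ satisfies detailed balance, with flow $d_jb_k$ on the edge $\{k,G_j\}$. Write $u_k=\hat c_kb_k$. This measure exceeds $(c_kb_k)_k$ by total mass at most $2\delta\sum_ku_k$, which proves the first bound.

For the second bound, continuity lets us assume $0<\alpha<1$. The sequence $u$ is log-concave. Let $k^*$ be a mode. The edge $\{k,G_j\}$ has flow at least $\delta\epsilon u_k/2$. By unimodality, the side of this edge not containing $k^*$ has mass at most $3(m+1)u_k$. In a birth–death chain, the mean time to cross an edge is the mass on the starting side divided by the flow. Summing over at most $2m$ edges, the mean hitting time of $k^*$ from any state is at most $H:=12m(m+1)/(\delta\epsilon)$.

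For a reward $g$ with values in $[0,1]$, the normalised discounted value function is therefore everywhere within $(1-\gamma)H$ of its value at $k^*$. Its averages under $\mu_0$ and $\rho^\infty_\alpha$ are $\mathbb E_{\rho_\alpha^\gamma}g$ and $\mathbb E_{\rho_\alpha^\infty}g$. These differ by at most $2(1-\gamma)H$. ∎

*Proof of Theorem 1.* Lemma 2 bounds $\mathcal E_m(\nu)$ by the right side of (2). Under (SU), every limit point of $\rho^\gamma_\alpha$ as $\gamma\to1$ is stationary, so $\rho_\alpha^\gamma\to\rho_\alpha^\infty$. By dominated convergence, the stationary worst case is at most $\mathcal E_m(\nu)$. Letting $\epsilon\to0$ in Lemma 3 gives $\rho_\alpha^\infty\to p(\alpha)$ for every $\alpha$. Hence the right side of (2) is at most the stationary worst case, and all three quantities agree.

For (3), take $\epsilon=m(1-\gamma)^{1/3}$. We may assume $\epsilon\le\frac12$. On $\Omega=\{|t|\le\log(1/\epsilon)\}$ we have $\hat c_ke^{kt}\le Z(t)$, so both bounds in (7) are $O(\epsilon)$. As $\lambda(\Omega^c)\le2\epsilon$,

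$$\mathcal E_m(\nu)\le\mathcal E_m^\gamma(\nu)+O(\epsilon)+\nu(\Omega^c).$$

Now apply Lemma 3 in degree two to $c=(\epsilon^2,0,1)$, for which $p_0=h_{\log\epsilon}$. Here $\hat c_ke^{kt}\le2\epsilon^{2-k}e^{kt}\le2Z(t)$ for all $t$, so the bounds in (7) are $O(\epsilon)$ everywhere. By (6),

$$\nu(t<\log\epsilon)\le2\nu h_{\log\epsilon}\le2\mathcal E^\gamma_m(\nu)+O(\epsilon).$$

Exchanging learner and expert bounds the other tail. ∎

### A.3 Curvature and poles

For real $t$, let $K$ and $\tilde K$ be independent with law $p(t)$, and let $V(t)=\operatorname{Var}K$. The mean of $K$ increases from $0$ to $m$ and has derivative $V$. Hence $\int V=m$.

**Lemma 4 (Curvature on horizontal lines).** *Suppose that $|Z(t+iy)|\ge Z(t)/A$ for all real $t$. On the line $\operatorname{Im}z=y$, every $f\in\mathcal F_m$ with denominator $Z$ satisfies*

$$|f|\le A,\qquad\int|f'|\le2A^2m,\qquad\int|f''|\le3A^3m.$$

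*Proof.* We have $|p_k(t+iy)|\le Ap_k(t)$, and differentiation gives

$$p_k'=p_k\sum_j(k-j)p_j,\qquad p_k''=p_k\Big(\sum_j(k-j)p_j\Big)^2-\frac{p_k}2\sum_{j,l}(j-l)^2p_jp_l.$$

Since $K-\tilde K$ is an integer, $\mathbb E|K-\tilde K|\le\mathbb E(K-\tilde K)^2=2V$. Thus $\sum_k|p_k'|\le2A^2V$. Jensen's inequality gives $\sum_k|p_k''|\le3A^3V$. Integrate in $t$. ∎

*Proof of Proposition 2.* Take $y=0$ and $A=1$. The third bound follows from the first two and the identity $\alpha(1-\alpha)\partial^2_\alpha f=\partial_\alpha(\partial_tf)-(1-2\alpha)\partial_\alpha f$. ∎

The proof of the next lemma is a quantitative version of the Noshiro–Warschawski univalence argument.

**Lemma 5 (At most one pole).** *The function $Z$ has at most one zero $z_0$ with $0\le\operatorname{Im}z_0\le\frac{3\pi}{2m}$. Such a zero satisfies $\operatorname{Im}z_0\ge\pi/m$ and $|Z'(z_0)|\ge mZ(\operatorname{Re}z_0)/9$. For at least one $y\in\{\frac\pi m,\frac{3\pi}{2m}\}$, the hypothesis of Lemma 4 holds with $A=20$.*

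*Proof.* Put $x_k=2k/m-1\in[-1,1]$ and $M(\zeta)=\sum_kc_ke^{\zeta x_k}$, so that $M(mz/2)=e^{-mz/2}Z(z)$. Write $\zeta=\xi+i\eta$. For $0\le\eta<\pi/2$ we have $\operatorname{Re}M>0$.

In the band $\pi/2\le\eta\le3\pi/4$, concavity of the sine gives $x\sin(\eta x)\ge x^2/\sqrt2$ for $|x|\le1$. Together with $\cos u\ge1-u^2/2$, this yields

$$\operatorname{Im}M'(\zeta)\ge\frac{M''(\xi)}{\sqrt2},\qquad\operatorname{Re}M(\zeta)\ge M(\xi)-\frac{9\pi^2}{32}M''(\xi).$$

Call a point of the band *small* if $|M(\zeta)|\le M(\xi)/20$. At a small point, the second inequality gives $M''(\xi)\ge M(\xi)/3$. At a zero, the first then gives $|M'(\zeta)|\ge M(\xi)/(3\sqrt2)$, which implies the bound on $Z'$.

Let $\zeta_1,\zeta_2$ be small points at distance $D$, with $M(\xi_1)\ge M(\xi_2)$. Since $M''(\xi)\ge e^{-|\xi-\xi_1|}M''(\xi_1)$, integrating $\operatorname{Im}M'$ along the segment between them gives

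$$|M(\zeta_2)-M(\zeta_1)|\ge\frac{1-e^{-D}}{3\sqrt2}M(\xi_1).$$

Two zeros therefore coincide. If both boundary lines contained small points, then $D\ge\pi/4$ and the right side would exceed $0.12\,M(\xi_1)$. The left side is at most $0.1\,M(\xi_1)$, a contradiction. ∎

### A.4 Lower bounds for arbitrary schedules

Throughout this subsection, $E:=\mathcal E_m(\nu)$, and nodes are identified with their log-odds.

**Lemma 6 (Sparse windows).** *There is an absolute integer $R\ge2$ such that the following hold for every $\tau\le0$.*

*(a) Let $N$ be an integer with $1\le N\le m/(2R)$. If $(\tau-1,\tau)$ contains at most $N$ nodes, then $E\gtrsim e^\tau\min\{1,m/N^2\}$.*

*(b) If $(-\infty,\tau)$ contains no node, then $E\gtrsim e^\tau$.*

*Proof.* (a) We may assume $E\le e^\tau$. Divide the window into $2N$ equal open intervals and choose $N$ that contain no node. Let $A_1,\dots,A_N$ be their middle halves. Their union $A$ has length $1/4$. Use the smoothing of Lemma 1 with $r=RN$. Restricting to the event $|U|\le1$ gives $\lambda f_A\ge C_0e^\tau$, where $C_0>0$ is absolute and independent of $R$.

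Every node $t$ is at distance at least $\frac1{8N}+(t-\tau)_+$ from $A$. The tail bound $\Pr(|U|\ge x)\le2e^{-x}$ gives

$$f_A(t)\le2e^{-R/8}e^{-2(t-\tau)_+}\le4e^{-R/8}h_\tau(t).$$

By (2) and (6), $\nu f_A\le12e^{-R/8}e^\tau$. Fix $R$ so large that this is at most $C_0e^\tau/2$.

Let $J=\min\{N,\lfloor m/(2RN)\rfloor\}$. Since $f_A=\sum_jf_{A_j}$, some union $A'$ of $J$ of the intervals satisfies

$$\lambda f_{A'}-\nu f_{A'}\ge\frac JN\cdot\frac{C_0e^\tau}2.$$

The set $A'$ has $2J$ endpoints and $2Jr\le m$. Hence $f_{A'}\in\mathcal F_m$, and (a) follows.

(b) Testing $h_\theta$ with $\theta\to-\infty$ shows that the weight at $\alpha=0$ is at most $E$. For $t\ge\tau$ and $u\ge0$, we have $h_{\tau-u}(t)\le2e^{-2u}h_\tau(t)$. By (6),

$$\tfrac14e^{\tau-u}-E\le\nu h_{\tau-u}\le E+2e^{-2u}(2e^\tau+E).$$

Take $e^{-u}=1/32$. ∎

**Lemma 7 (One sharp transition).** *Every schedule with at most $n$ nodes satisfies $E\ge\frac\pi{32m}e^{-\pi\sqrt{2n/m}}$.*

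*Proof.* Put $T=\pi\sqrt{2n/m}$. With the product taken over the finite nodes $t_j$, define

$$h(z):=\sigma\big(\tfrac m2(T+z)\big)\,\sigma\big(\tfrac m2(T-z)\big)\prod_j\tanh^2\big(\tfrac m4(z-t_j)\big).$$

This function is holomorphic near the strip $|\operatorname{Im}z|\le\pi/m$. In that strip, $|h(z)|\le\min\{1,e^{m(T-|\operatorname{Re}z|)/2}\}$. It vanishes at every node, including $\pm\infty$.

Integrate $h(z)\,m/(e^{m(z-t)}-1)$ around the strip. On both boundary lines the kernel equals $-m\sigma(m(t-\operatorname{Re}z))$, so

$$h(t)=\frac m\pi\int_{\mathbb R}\operatorname{Im}h(\theta+i\pi/m)\,\sigma(m(t-\theta))\,d\theta.$$

Dominated convergence extends this identity to $t=\pm\infty$. Each $\sigma(m(\cdot-\theta))$ lies in $\mathcal F_m$, and $mT\ge2$. Therefore

$$\lambda h=\lambda h-\nu h\le\frac m\pi\Big(2T+\frac4m\Big)E\le\frac{4mT}\pi E.$$

On $[-T,T]$, the two logistic factors of $h$ have product at least $1/4$, and $\sigma'(t)\ge e^{-|t|}/4$. Also $\int_{\mathbb R}\log\tanh^2(mt/4)\,dt=-2\pi^2/m$. Jensen's inequality on $[-T,T]$ gives

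$$\lambda h\ge\frac T8\exp\Big(-\frac T2-\frac{\pi^2n}{mT}\Big)=\frac T8e^{-T}.$$

Comparing the two bounds proves the lemma. ∎

### A.5 The classical rules

We use two published facts about the $n$-point Gauss–Legendre rule on $[0,1]$. The second-order case of DeVore & Scott (1984) states that, for $f\in C^2[0,1]$,

$$|\nu f-\lambda f|\lesssim n^{-2}\int_0^1\alpha(1-\alpha)|\partial_\alpha^2f|\,d\alpha.\tag{8}$$

Bruns' inequality (Szegő, 1975, Theorem 6.21.2) states that the $i$-th node is $\sin^2(\vartheta_i/2)$, where $\frac{2i-1}{2n+1}\pi\le\vartheta_i\le\frac{2i}{2n+1}\pi$. In particular, this node is at least $(i/(3n))^2$.

*Proof of Theorem 3(ii) and (iii).* The upper bound in (iii) follows from (2), (8) and Proposition 2.

For the upper bound in (ii), assume $\beta<1/2$. Midpoint, trapezoid and Simpson use panels of length $\ell\le3/n$. On each panel they apply a positive rule that is exact for affine functions. The error on a panel is at most $\ell$, and by Taylor's formula it is also at most $2\ell^2\int_{\rm panel}|\partial^2_\alpha f|$. Use the second bound on panels inside $[\beta,1-\beta]$ and the first elsewhere. By Proposition 2, the total is

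$$O(\beta+\ell+\ell^2m/\beta)=O(\beta).$$

Endpoint Riemann differs from the $(n+1)$-node trapezoid rule by at most $1/(2n)$.

For the lower bounds, the $i$-th positive node in $[0,1]$ is at least $(i/(3n))^j$, with $j=1$ in (ii) and $j=2$ in (iii). Put $N=\min\{n,\lceil\sqrt m\rceil\}$. If $m\ge2RN$, Lemma 6(a) with $e^\tau=(N/(3n))^j$ gives $\mathcal E_m(\nu)\gtrsim\beta^j$. Otherwise $m<16R^2$, and Lemma 6(b) with $e^\tau=(3n)^{-j}$ gives the same conclusion. ∎

*Proof of Theorem 3(i).* By Lemmas 2 and 3 and dominated convergence, the supremum in question equals $\sup_c\frac12\mathbb E\|\nu p-\lambda p\|_1$.

Let $q(t)=1/\cosh(t/2)=2\sqrt{\alpha(1-\alpha)}$. On the real line, $\sum_k|p_k'|\le\sqrt V$, and $\int q^2=4$. Hence

$$\sum_k\sup_t(qp_k)\le\int\big(|q'|+q\sqrt V\big)\,dt\le2+2\sqrt m.$$

We also have $\lambda(p_k^2)\le\sup(qp_k)\,\lambda(p_k/q)$ and $\lambda(1/q)=\pi/2$. Cauchy–Schwarz gives

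$$\mathbb E\|\nu p-\lambda p\|_1\le\sum_k\sqrt{\lambda(p_k^2)/n}\le\sqrt{\pi(1+\sqrt m)/n}.$$

For the lower bound, take the largest $J$ with $J(J+1)\le m$. Apply Lemma 1 with $r=J$ and cuts $0,1/J,\dots,1$. For each bounded cell $A$, we have $f_A\ge\sigma(1)-\frac12>0.23$ on $A$, and $f_A\le\sigma(-2)<0.12$ for $t\le-2$. Thus $v:=\operatorname{Var}_\lambda f_A\gtrsim1/J$.

The sum $S=n(\nu f_A-\lambda f_A)$ has $\mathbb ES^2=nv$ and $\mathbb ES^4\le nv+3n^2v^2$. By Hölder's inequality,

$$\frac{\mathbb E|S|}n\ge\frac v{\sqrt{1+3nv}}\gtrsim\min\Big\{\frac1J,\frac1{\sqrt{nJ}}\Big\}.$$

Sum over the $J$ bounded cells. Since stochastic matrices contract $\ell_1$, we obtain $\mathbb E\|\nu p-\lambda p\|_1\gtrsim\min\{1,\sqrt{J/n}\}\asymp\beta^{1/2}$. ∎

### A.6 The optimal schedule

**Normalisation.** Let $I(a)=\int\log(1+aq)\,dt$. For $a=\cos\vartheta\in[0,1)$,

$$I'(a)=\int\frac{dt}{a+\cosh(t/2)}=\frac{4\vartheta}{\sin\vartheta}.$$

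Since $I(0)=0$, this gives $I(\cos\vartheta)=\pi^2/2-2\vartheta^2$. Analytic continuation gives $I(\cosh b)=\pi^2/2+2b^2$. With (4), it follows that $\int\varphi=n$. Also from (4),

$$a\asymp n/m\quad(n\le m),\qquad a^2\asymp e^{\pi\sqrt{2n/m}}\quad(n\ge m).\tag{9}$$

**Estimates in a strip.** Write $z=t+iy$ and $v=aq(t)$. We have

$$\cosh(z/2)=\cosh(t/2)\cos(y/2)+i\sinh(t/2)\sin(y/2).$$

For $|y|\le7\pi/8$, this implies

$$q(t)\le|q(z)|\lesssim q(t),\qquad\operatorname{Re}q(z)\gtrsim q(t).\tag{10}$$

So $\varphi$ is holomorphic and nonzero in this strip. Noting that $\sigma'=q^2/4$, define

$$\Phi(z)=\int_{-\infty}^z\varphi,\quad B=e^{2\pi i\Phi},\quad\psi=\frac{\sigma'}{\varphi^2},\quad\chi=\frac{(\psi\varphi)'}\varphi,\quad\psi_\infty=\frac{\pi^4}{4m^2a^2}.$$

**Lemma 8 (Damping).** *For $0\le y\le3\pi/4$, we have $|B(z)|\le(1+v^2)^{-my/\pi}$. On any horizontal line with $\pi/m\le y\le3\pi/4$,*

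$$|B|\,(|\psi|+|\psi'|+|\chi|)\lesssim\psi_\infty,\qquad\int|B\chi'|\lesssim\psi_\infty.$$

*Proof.* By (10), $|1+aq(z)|^2\ge1+v^2$. Therefore

$$\operatorname{Im}\Phi(z)=\int_0^y\operatorname{Re}\varphi(t+iu)\,du\ge\frac{my}{2\pi^2}\log(1+v^2),$$

which proves the first claim.

Next, $\psi=\psi_\infty\,(w/\log(1+w))^2$ with $w=aq(z)$. By (10), $|w|\lesssim v$ and $|\log(1+w)|\gtrsim\log(1+v)$. Put $\omega(v)=\min\{v,\log^{-2}(1+v)\}$. Use the Taylor expansion at $w=0$ when $v$ is small, and the preceding bounds otherwise. This gives

$$|\psi-\psi_\infty|\lesssim\psi_\infty(1+v^2)\,\omega(v)\qquad(|y|\le7\pi/8).$$

The right side changes by a bounded factor when $t$ moves by at most $\pi/8$. By Cauchy's estimates, the same bound holds for $|\psi'|$ and $|\psi''|$ when $|y|\le3\pi/4$.

Logarithmic differentiation of $\psi\varphi^2=q^2/4$ gives

$$2\chi=\psi'-\psi\tanh(z/2),\qquad2\chi'=\psi''-\psi'\tanh(z/2)-\tfrac12\psi q^2.$$

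On the lines in question, $|B|\le(1+v^2)^{-1}$, while $\omega$ and $\tanh(z/2)$ are bounded. This proves the pointwise claim, and also gives $|B\chi'|\lesssim\psi_\infty(\omega(v)+q(t)^2)$. Finally, $v\asymp ae^{-|t|/2}$, so

$$\int\omega(v(t))\,dt\lesssim\int_0^\infty\omega(v)\,\frac{dv}v<\infty,$$

uniformly in $a$. ∎

*Proof of Theorem 4.* **Upper bound.** Fix $f\in\mathcal F_m$. Let $\tilde\nu$ have the nodes (5) and the unnormalised weights $\sigma'(t_i)/\varphi(t_i)$. Define $F=(f\psi\varphi)\circ\Phi^{-1}$ on $(0,n)$, and $F=0$ elsewhere. The function $F$ tends to zero at $0$ and $n$. Its derivative is $G\circ\Phi^{-1}$, where

$$G:=f'\psi+f\chi$$

is bounded on $\mathbb R$. So $F$ is Lipschitz with compact support, and Poisson summation gives

$$\tilde\nu f-\lambda f=\sum_{j=1}^nF(j-\tfrac12)-\int F=2\operatorname{Re}\sum_{k\ge1}(-1)^k\int_{\mathbb R}f\sigma'B^k\,dt.\tag{11}$$

Move each integral to the line $\Gamma$ supplied by Lemma 5. Its height is at most $3\pi/4$ because $m\ge2$. The vertical sides contribute nothing in the limit, since $f$ has finite limits as $t\to\pm\infty$, $|B|\le1$ and $\sigma'\to0$.

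At most one pole $z_0$ is crossed. By Lemma 5 it is simple, has height at least $\pi/m$, and the residue of $f$ there has modulus at most $9/m$. Put $t_0=\operatorname{Re}z_0$. By (10) and Lemma 8, its total contribution to (11) is at most a constant times

$$\frac{q(t_0)^2}m\sum_{k\ge1}\big(1+a^2q(t_0)^2\big)^{-k}=\frac1{ma^2}.$$

On $\Gamma$, integrate by parts twice using $(B^k)'=2\pi ik\varphi B^k$. The first boundary term vanishes because $\psi\varphi\to0$. We obtain

$$\int_\Gamma f\sigma'B^k=\frac1{4\pi^2k^2}\Big(\big[GB^k\big]_{-\infty}^{\infty}-\int_\Gamma\big(f''\psi+f'(\psi'+\chi)+f\chi'\big)B^k\Big).$$

At both ends $f'\to0$, so the remaining boundary term is $O(\psi_\infty)$. By Lemma 4 with $A=20$, Lemma 8 and $|B|^k\le|B|$, the last integral is $O(m\psi_\infty)$. Summing over $k$ and adding the pole gives

$$|\tilde\nu f-\lambda f|\lesssim\frac1{ma^2}.$$

Taking $f=1$ shows that the total weight $W$ satisfies $|W-1|\lesssim1/(ma^2)$. Since $0\le\tilde\nu f\le W$, normalising changes $\tilde\nu f$ by at most $|W-1|$. By (2),

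$$\mathcal E_m(\nu_{m,n}^\star)\lesssim\min\{1,1/(ma^2)\},$$

and (9) gives the stated upper bound.

**Lower bound.** If $n\le m/(2R)$, apply Lemma 6(a) with $\tau=0$ and $N=n$. Otherwise apply Lemma 7. For $m/(2R)<n\le m$, its bound has order $1/m\asymp m/n^2$. For $n\ge m$, it is the stated bound. ∎

### A.7 Consequences

*Proof of Corollary 5.* Suppose $\epsilon\ge1/m$. Theorem 3(iii) gives $n^\star\lesssim\sqrt{m/\epsilon}$. If $n^\star\le m$, the reverse bound follows from Theorem 4. Otherwise $n^\star>m\ge\sqrt{m/\epsilon}$.

Suppose $\epsilon\le1/m$, and put $L=\log\frac1{m\epsilon}$. Lemma 7 gives $\pi\sqrt{2n^\star/m}\ge L-O(1)$. By Theorem 4, $\lceil m(L+C)^2/(2\pi^2)\rceil$ nodes suffice for a large absolute constant $C$. ∎

*Proof of Proposition 6.* In Lemma 2, $D=\sum_kc_kb_k$ is positive on $[0,1]$, and both $D$ and $D\rho$ are polynomials in $\alpha$ of degree at most $m$. The Gauss rule $(\alpha_i,\omega_i)$ for the measure $d\alpha/D$ with $\lfloor m/2\rfloor+1$ nodes integrates both exactly. The weights $w_i=\omega_iD(\alpha_i)$ are therefore positive, sum to one, and satisfy $\sum_iw_i\rho_{\alpha_i}=\lambda\rho$. ∎
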